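# Optimal Regret Analysis of Rank-Thinned Thompson Sampling with Many Arms and Many Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multiple-play bandit problem, in which $L$ of $K$ Bernoulli arms are drawn in each of $T$ rounds. For a fixed instance, Komiyama, Honda and Nakagawa (2015) proved that multiple-play Thompson sampling (MP-TS) has regret at most $\kappa\log T+O((\log T)^{2/3})$, where $\kappa$ is the optimal coefficient. We determine the optimal regret when $K$, $L$, $T$ and the gap $\Delta$ vary together.

We give a parameter-free modification of MP-TS and a finite-time bound with an explicit leading term $R^*\le\kappa\log_+(LT\Delta^2/K)$. The bound is uniform over instances with comparable gaps and means bounded away from $0$ and $1$. A local lower bound shows that $R^*$ is optimal, including its constant, whenever $LT\Delta^2/K\to\infty$ and $L/K$ is bounded away from $1$. In this range MP-TS can be worse by an unbounded factor. On a fixed instance the new algorithm has regret at most $\kappa\log T+O(1)$.

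## 1. Introduction

In a stochastic multi-armed bandit (MAB) problem, a forecaster learns about arms only by drawing them, and pays for each draw of an inferior arm. Lai and Robbins (1985) found the smallest possible growth rate of this cost, the regret. Thompson sampling (TS; Thompson, 1933) attains their bound for Bernoulli rewards (Kaufmann et al., 2012; Agrawal and Goyal, 2013).

### 1.1 Multiple-play MAB problem with many arms

When $L$ arms are drawn per round, the corresponding bound is due to Anantharam et al. (1987). Komiyama et al. (2015) showed that MP-TS attains it. Later work reached the optimal coefficient with budgets (Luedtke et al., 2019), Markovian rewards (Moulos, 2020) and matroid constraints (Talebi and Proutiere, 2016; Nguyen and Dam, 2026). The last paper allows ties and has remainder $O(\sqrt{\log T})$.

These optimality results fix the instance and let $T$ grow. In applications such as advertisement placement, however, $\log K$ and $\log L$ can be comparable to $\log T$. Terms treated as constants then compete with the leading term. Zimmert et al. (2019) track the dimension explicitly, but only up to constant factors.

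For a single play, it is known that $\log T$ can be replaced by logarithms of the type $\log(T\Delta^2)$ or $\log(T\Delta^2/K)$ (Lai, 1987; Audibert and Bubeck, 2009; Ménard and Garivier, 2017; Lattimore, 2018). We know of no sharp result for growing $L$.

Two difficulties appear when $L$ grows. First, the evidence needed to discard an arm depends on how many optimal arms have each mean, and this profile is unknown. Second, several suboptimal arms must be explored in the same round. Komiyama et al. showed that such simultaneous draws are negligible on a fixed instance. Here they contribute to the leading term.

**Contribution:**

- **An algorithm with a uniform regret bound.** Rank-thinned Thompson sampling (RT-TS) has regret at most $R^*$ plus an explicit remainder, for all $K$, $L$ and $T$ (Theorem 4). It knows neither the horizon nor the gap.
- **A matching lower bound.** When $L/K$ is bounded away from $1$, no uniformly consistent algorithm improves on $R^*$ throughout a neighborhood of the instance (Theorem 2 and Corollary 5). MP-TS does not attain $R^*$ (Proposition 3).
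- **Analysis technique.** We evaluate the cost of simultaneous draws exactly to first order, by ordering the arms according to how far their exploration has progressed and applying a correlation inequality.

## 2. Problem Setup

Arm $i\in[K]$ gives i.i.d. $\mathrm{Bernoulli}(\mu_i)$ rewards, independently of the other arms. In round $t$ the forecaster draws a set $I(t)$ of $L<K$ arms and observes their rewards. Let $N_i(t)$ be the number of draws of arm $i$ before round $t$. Let $\hat\mu_i(t)$ be their average, taken to be $1$ if $N_i(t)=0$.

For the analysis, label the arms so that $\mu_1\ge\dots\ge\mu_K$. Put
$$\Delta=\mu_L-\mu_{L+1},\qquad \Delta_i=\mu_L-\mu_i\quad(i>L).$$
For $g\in(0,1/2)$, let $\mathcal M_g$ be the class of instances, of any size, such that
$$g\le\mu_K\le\mu_1\le1-g,\qquad \Delta\ge g(\mu_1-\mu_K)>0 .$$
Every instance with means in $(0,1)$ and $\mu_L>\mu_{L+1}$ lies in some $\mathcal M_g$. Each $\mathcal M_g$ contains instances with arbitrarily small $\Delta$. Throughout, $c$ and $C$ denote positive constants that **depend only on $g$**.

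With $\log_+x=\max\{\log x,0\}$, define
$$H=\frac K{\Delta^2},\qquad \ell(x)=1+\log_+\frac{Lx}H,\qquad \ell=\ell(T),\qquad r(y)=\#\{j\le L:\mu_j\le y\}.$$

The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\big(\sum_{j\le L}\mu_j-\sum_{i\in I(t)}\mu_i\big)$. For $y\ge\mu_L$, let
$$M(y)=\sum_{t\le T}\#\{j\notin I(t):\mu_j>y\}.$$
Each round omits as many optimal arms as it draws suboptimal ones. Hence
$$\mathrm{Reg}(T)=\sum_{i>L}\Delta_iN_i(T+1)+\int_{\mu_L}^{\mu_1}M(y)\,dy,\qquad M(y)\le\sum_{i>L}N_i(T+1).\tag{1}$$

## 3. Regret Bounds

### 3.1 Regret bound for a fixed instance

Let $d(p,q)$ be the KL divergence between Bernoulli distributions, and let
$$\kappa=\sum_{i>L}\frac{\Delta_i}{d(\mu_i,\mu_L)}.$$
By Anantharam et al. (1987), an algorithm with subpolynomial regret on every instance has regret at least $(1-o(1))\kappa\log T$. Theorem 1 of Komiyama et al. (2015) gives, for MP-TS and $\mu_{L-1}>\mu_L>\mu_{L+1}$,
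$$\mathbb E[\mathrm{Reg}(T)]\le\kappa\log T+O((\log T)^{2/3}).\tag{2}$$
The implied constant depends on $K$, $L$ and $\mu$.

### 3.2 Extension to instances of growing size

For $i>L$ and $x>0$, define
$$n_i(x)=\max_{1\le s\le L}\frac{\log_+(sx/H)}{d(\mu_i,\mu_{L+1-s})},$$
and put
$$R^*=\sum_{i>L}\left[\Delta_i\,n_i(T)+\int_{\mu_L}^{\mu_1}n_i\Big(\min\Big\{T,\frac H{r(y)}\Big\}\Big)\,dy\right].\tag{3}$$

The intuition is as follows. A good algorithm makes about $H$ wrong draws, up to logarithms. If $s$ optimal arms have mean near $y$, it can therefore miss each of them for $x$ rounds with probability only about $H/(sx)$. Excluding all such means for arm $i$ takes $n_i(x)$ draws. Moreover, exploration up to time $x$ occupies about $H/x$ slots per round. Until time $H/r(y)$ it must therefore push out arms with means above $y$.

**Proposition 1 (Properties of $R^*$).** *Let $\mu\in\mathcal M_g$. Then*
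$$c\,\frac{K-L}\Delta\log_+\frac{LT}H\le R^*\le\kappa\log_+\frac{LT}H .$$
*If $\|\mu'-\mu\|_\infty\le\eta\Delta$ with $\eta\le g/4$, then $\mu'\in\mathcal M_{g/2}$ and $|R^*(\mu')-R^*(\mu)|\le C\eta K\ell/\Delta$.*

In the two examples below, all suboptimal arms have mean $u$, and $u<v<w$.

- **Example 1.** If all optimal arms have mean $v$, then $R^*=\kappa\log_+(LT/H)$.
- **Example 2.** If one optimal arm has mean $v$, the others have mean $w$, and $T\ge H$, then
$$\frac{R^*}{K-L}=(v-u)\max\left\{\frac{\log(T/H)}{d(u,v)},\frac{\log(LT/H)}{d(u,w)}\right\}+(w-v)\frac{\log L}{d(u,w)}.$$
The last term is the cost of simultaneous draws.

Let $\mathcal N_\eta$ be the set of instances, with the same $K,L$ and any labeling, whose means lie in $[\mu_K,\mu_1+\eta\Delta]$ and whose gap is at least $\eta\Delta$.

**Theorem 2 (Regret lower bound).** *Let $\mu\in\mathcal M_g$, $0<\eta\le g/4$ and $\Gamma\ge1$. Suppose that an algorithm, which may know $T$, has expected regret at most $\Gamma K/\Delta$ on every instance in $\mathcal N_\eta$. Then on some instance within sup-distance $\eta\Delta$ of a relabeling of $\mu$,*
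$$\mathbb E[\mathrm{Reg}(T)]\ge R^*-C\frac K\Delta\Big(\eta\ell+\log\frac\Gamma\eta\Big).$$

### 3.3 Necessary condition for an optimal algorithm

By Proposition 1, an algorithm attaining $R^*$ cannot pay $\kappa\log T$ when $K/L$ is a power of $T$. MP-TS does pay this amount.

**Proposition 3 (Suboptimality of MP-TS).** *In Example 1, fix $0<u<v<1$ and let $T\to\infty$ with $K\log T=o(LT)$. Then MP-TS has expected regret at least $(1-o(1))\kappa\log T$.*

If $K/L=T^\alpha$ with $0<\alpha<1$, this exceeds $R^*$ by the asymptotic factor $1/(1-\alpha)$. If $K/L=T/\log^2T$, the factor diverges. The results of this section are proved in Appendices A.4 and A.5.

## 4. Rank-Thinned Thompson Sampling Algorithm

RT-TS uses a posterior sample with a probability that grows with the number of current leaders it beats. Define
$$w_t(y)=1+\big(L-\#\{k:\hat\mu_k(t)>y\}\big)_+ .$$
Thus $w_t(y)-1$ of the $L$ largest empirical means are at most $y$.

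**Algorithm 1 (RT-TS).** In each round $t$:

1. For each arm $i$, with $S_i$ successes so far, independently draw $\tilde\theta_i\sim\mathrm{Beta}(1+S_i,\,1+N_i(t)-S_i)$ and $U_i\sim\mathrm{Uniform}(0,1)$.
2. Keep the sample of arm $i$ if
$$U_i\le\frac{w_t\big(\tilde\theta_i+N_i(t)^{-1/2}\big)}{2K},$$
where $0^{-1/2}=\infty$.
3. Set the score $\theta_i=\max\{\tilde\theta_i,\hat\mu_i(t)\}$ if the sample is kept, and $\theta_i=\hat\mu_i(t)$ otherwise.
4. Draw the $L$ arms with the largest scores, breaking ties in a fixed order.

A round takes $O(K\log K)$ time. Every sample is kept with probability at most $1/2$.

Replacing a posterior sample by the empirical mean at random is the idea of $\epsilon$-TS (Jin et al., 2023), which uses a constant probability for a single play. Komiyama et al. also proposed, without a bound, filling $L-1$ slots by empirical means. The new feature here is the dependence on rank, which adapts to the unknown function $r$. Its form resembles the thresholds of Benjamini and Hochberg (1995).

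## 5. Optimal Regret Bound

**Theorem 4 (Regret upper bound of RT-TS).** *For all $1\le L<K$, $T\ge1$ and $\mu\in\mathcal M_g$,*
$$\mathbb E[\mathrm{Reg}(T)]\le R^*+C\frac K\Delta\,\ell^{4/5}\le\kappa\log_+\frac{LT\Delta^2}K+C\frac K\Delta\,\ell^{4/5}.\tag{4}$$
*Moreover, on each fixed instance in $\mathcal M_g$,*
$$\mathbb E[\mathrm{Reg}(T)]\le\kappa\log T+O(1).\tag{5}$$

Inequality (4) is the main result. Inequality (5), whose constant depends on the instance, shows that nothing is lost relative to (2) in the classical regime.

Consider any sequence of problems $(K,L,T,\mu)$ with
$$\mu\in\mathcal M_g,\qquad \limsup L/K<1,\qquad LT\Delta^2/K\to\infty.\tag{6}$$
Call an algorithm *uniformly consistent* along the sequence if, for each $\eta\in(0,g/4]$, its largest expected regret over $\mathcal N_\eta$ is at most $(K/\Delta)(LT/H)^{o(1)}$. For fixed $K,L,\mu$, this asks for regret $T^{o(1)}$. Let $\mathcal R_\eta$ be its largest expected regret within sup-distance $\eta\Delta$ of a relabeling of $\mu$.

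**Corollary 5 (Optimality).** *Under (6), every uniformly consistent algorithm satisfies*
$$\lim_{\eta\downarrow0}\liminf\mathcal R_\eta/R^*\ge1 .$$
*RT-TS is uniformly consistent and satisfies $\lim_{\eta\downarrow0}\limsup\mathcal R_\eta/R^*=1$.*

*Proof.* By Proposition 1, $R^*$ has order $K\ell/\Delta$, and $\ell\to\infty$. Theorem 2 with $\log\Gamma=o(\ell)$ gives the first claim.

Instances in $\mathcal N_\eta$ belong to $\mathcal M_{g\eta/2}$ and have gap in $[\eta\Delta,2\Delta/g]$. By (4), RT-TS has regret $O(K\ell/\Delta)$ on them for fixed $\eta$, so it is uniformly consistent. Finally, (4) and Proposition 1 give $\mathcal R_\eta\le R^*+C(K/\Delta)(\eta\ell+\ell^{4/5})$. ∎

## 6. Regret Analysis

We prove (4) here, deferring the bounds on individual terms to Appendix A.2. Inequality (5) is proved in Appendix A.3.

### 6.1 Additional notation

Fix $\eta\in(0,1/6]$ and let $\delta=\eta\Delta$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on the history before round $t$. We omit $t$ when the round is clear.

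Let $\tau$ be the $L$-th largest score, and let $\tau_i$ be the $L$-th largest score among arms other than $i$. Then $\tau_i\le\tau\le\max\{\tau_i,\theta_i\}$. A drawn arm has $\theta_i\ge\tau$. An omitted arm has $\theta_i\le\tau=\tau_i$.

We compare $w_t$ with the deterministic weight $\bar w(y)=1+r(y+2\delta)$.

**Events:**

- Arm $k$ is *accurate* if $N_k\ge\delta^{-2}$ and $|\hat\mu_k-\mu_k|\le\delta$.
- A draw of an accurate arm $k$ is *spurious* if $\theta_k>\hat\mu_k$ and $U_k>\bar w(\tilde\theta_k)/(2K)$.
- Arm $k$ is *$z$-flagged* if it is accurate, $\tilde\theta_k\ge z$ and $U_k\le\bar w(\tilde\theta_k)/(2K)$.

An accurate arm with $\theta_k>\mu_k+\delta$ has $\theta_k=\tilde\theta_k>\hat\mu_k$. This gives the following observation.

$(\star)$ *If arm $k$ is drawn and $\tau\ge z>\mu_k+\delta$, then $k$ is inaccurate, or the draw is spurious, or $k$ is $z$-flagged.*

### 6.2 Proof of Theorem 4

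Over rounds $1,\dots,T$, define:

- $(\mathrm A)$, the number of draws of inaccurate arms;
- $(\mathrm B)$, the number of pairs $(t,j)$ with $j\le L$, $j\notin I(t)$ and $\tau<\mu_j-\delta$;
- $(\mathrm C)$, the number of spurious draws;
- $(\mathrm D_i)$, for $i>L$, the number of draws of $i$ while it is $(\mu_L-\delta)$-flagged;
- $(\mathrm E_y)=\sum_t(X_y(t)-r(y))_+$, for $y\ge\mu_L$, where $X_y(t)$ counts the drawn, $(y+2\delta)$-flagged arms with mean at most $y$.

**Lemma 6 (Decomposition).** *With $Q=(\mathrm A)+(\mathrm B)+(\mathrm C)$,*
$$\mathrm{Reg}(T)\le\sum_{i>L}(\Delta_i+3\delta)(\mathrm D_i)+\int_{\mu_L}^{\mu_1}\min\Big\{\sum_{i>L}(\mathrm D_i),(\mathrm E_y)\Big\}dy+C\Delta Q .$$

*Proof.* In a round with $\tau<\mu_L-\delta$, all omitted optimal arms are counted in $(\mathrm B)$, and their number equals the number of suboptimal draws. In other rounds, $(\star)$ applies to each suboptimal draw with $z=\mu_L-\delta$. Thus all but at most $Q$ suboptimal draws are counted in the $(\mathrm D_i)$.

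Now fix $y\ge\mu_L$. If $\tau<y+2\delta$, every omitted arm with mean above $y+3\delta$ is counted in $(\mathrm B)$. If $\tau\ge y+2\delta$, then $(\star)$ applies to each drawn arm with mean at most $y$. The number of these drawn arms, minus $r(y)$, is the number of omitted arms with mean above $y$. Hence
$$M(y+3\delta)\le Q+(\mathrm E_y).\tag{7}$$
To conclude, use (1), the bound $\mu_1-\mu_K\le\Delta/g$, and
$$\int_{\mu_L}^{\mu_1}M(y)\,dy\le3\delta M(\mu_L)+\int_{\mu_L}^{\mu_1}M(y+3\delta)\,dy.\qquad∎$$

**Lemma 7 (Bounds on individual terms).** *For a suitable $C_0=C_0(g)$, let*
$$\bar n_i(x)=(1+C_0\eta)n_i(x)+2\Delta^{-2}\log\ell(x).$$
*Then*
$$\begin{aligned}
\mathbb E[(\mathrm A)]&\le CH\eta^{-2},\\
\mathbb E[(\mathrm B)]&\le CH\eta^{-3}\log(e\ell),\\
\mathbb E[(\mathrm C)]&\le\mathbb E[(\mathrm A)]+\mathbb E[(\mathrm B)],\\
\mathbb E[(\mathrm D_i)]&\le\bar n_i(T)+2\Delta^{-2},\\
\mathbb E[(\mathrm E_y)]&\le\sum_{i>L}\bar n_i(H/r(y))+CH\eta^{-2}.
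\end{aligned}$$
*For a fixed instance and fixed $\eta$, $\mathbb E[(\mathrm B)]$ is also bounded in $T$.*

Pinsker's inequality gives $n_i(x)\le\ell(x)/(2\Delta^2)$. So for $x\le T$,
$$\bar n_i(x)\le n_i(x)+C\Delta^{-2}(\eta\ell+\log\ell).$$
Take expectations in Lemma 6. Inside the integral, use the bound on the $(\mathrm D_i)$ when $T\le H/r(y)$, and the bound on $(\mathrm E_y)$ otherwise. Since $\Delta H=K/\Delta$,
$$\mathbb E[\mathrm{Reg}(T)]\le R^*+C\frac K\Delta\big(\eta\ell+\eta^{-3}\log(e\ell)\big).$$
Choosing $\eta=\ell^{-1/5}/6$ and applying Proposition 1 proves (4). ∎

## 7. Discussion

For a fixed instance, the optimal arms enter the leading term only through $\mu_L$. For growing $L$, their whole profile matters. It determines both how long an inferior arm must be explored and which arm each exploration displaces. Two questions remain open.

- **Almost all arms played.** Inequality (4) holds for every $L<K$, but its remainder is proportional to $K$ while $R^*$ is proportional to $K-L$. We do not claim optimality when $L/K\to1$.
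- **Gaps on many scales.** The class $\mathcal M_g$ requires all gaps between optimal and suboptimal arms to have the same order. Without this condition, $H$ would presumably have to depend on the arm.

## References

- Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.
- Anantharam, V., Varaiya, P. and Walrand, J. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automat. Control* 32, 1987.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Benjamini, Y. and Hochberg, Y. Controlling the false discovery rate. *J. Roy. Statist. Soc. B* 57, 1995.
- Garivier, A., Ménard, P. and Stoltz, G. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44, 2019.
- Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
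- Jin, T., Yang, X., Xiao, X. and Xu, P. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.
- Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.
- Kaufmann, E., Korda, N. and Munos, R. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.
- Komiyama, J., Honda, J. and Nakagawa, H. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*, 2015.
- Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15, 1987.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- Lattimore, T. Refining the confidence level for optimistic bandit strategies. *JMLR* 19, 2018.
- Luedtke, A., Kaufmann, E. and Chambaz, A. Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning* 108, 2019.
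- Ménard, P. and Garivier, A. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
- Moulos, V. Finite-time analysis of round-robin Kullback–Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards. arXiv:2001.11201, 2020.
- Nguyen, N. and Dam, T. Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328, 2026.
- Talebi, M. S. and Proutiere, A. An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*, 2016.
- Thompson, W. R. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.
- Zimmert, J., Luo, H. and Wei, C.-Y. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

## A. Appendix

### A.1 Key facts and lemmas

We generate the reward sequence of each arm in advance. For an arm of mean $m$, let $S_n$ be the sum of its first $n$ rewards, and let $\hat m_n=S_n/n$, with $\hat m_0=1$. For arm $k$ we write $\hat\mu_{k,n}$. Let $p_n(z)$ be the probability that a $\mathrm{Beta}(1+S_n,1+n-S_n)$ sample exceeds $z$.

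We use the inequalities
$$2(p-q)^2\le d(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad d(p,q)\ge p\log\frac1q-\log2 .$$
On $[g/2,1-g/2]^2$, both partial derivatives of $d$ are at most $C|p-q|$ in absolute value. Hence, for $j\le L<i$, moving the arguments of $d(\mu_i,\mu_j)$ by $O(\eta\Delta)$ within this square, while keeping them $\Delta/2$ apart, changes it by a factor $1+O(\eta)$.

**Fact 8 (Maximal Chernoff bound).** For $N,a>0$,
$$\Pr\big(\exists n\ge N:\hat m_n<m,\ d(\hat m_n,m)\ge a\big)\le e^{-Na}.$$
The same holds for upward deviations.

**Fact 9 (Beta–binomial equality).** The value $p_n(z)$ is the distribution function of $\mathrm{Bin}(n+1,z)$ at $S_n$. If $F_n$ is that of $\mathrm{Bin}(n,z)$ at $S_n$, then $(1-z)F_n\le p_n(z)\le F_n$. In particular, $p_n(z)\le e^{-nd(\hat m_n,z)}$ for $z\ge\hat m_n$.

**Fact 10 (Harris, 1960).** For independent real random variables, an increasing event $\mathcal E$ and a decreasing event $\mathcal F$ satisfy $\Pr(\mathcal E\cap\mathcal F)\le\Pr(\mathcal E)\Pr(\mathcal F)$.

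**Fact 11 (Garivier et al., 2019).** Suppose two instances differ only in that arm $i$ has mean $p$ in the first and $q$ in the second. Every $[0,1]$-valued statistic $Z$ of the first $t$ rounds satisfies
$$\mathbb E_1[N_i(t+1)]\,d(p,q)\ge d(\mathbb E_1Z,\mathbb E_2Z).$$

Part (a) of the next lemma is a variant of Lemma 2 of Agrawal and Goyal (2013). Part (b) avoids a loss of $\log(1/\Delta)$ for small gaps.

**Lemma 12.** *Let $g\le z<m\le1-g$ and $\sigma=m-z$.*

*(a) If $\delta\ge2\sigma$ and $n\ge1$, then*
$$\mathbb E\left[\frac{\mathbf 1\{\hat m_n<m-\delta\}}{p_n(z)}\right]\le C\Big(1+\frac1{n\sigma^2}\Big)e^{-n\sigma\delta}.$$

*(b) For $h,N>0$,*
$$\mathbb E\min\Big\{h,\sum_{1\le n\le N}\frac1{p_n(z)}\Big\}\le CN\log(e+h/N).$$

*Proof.* We have $p_n(z)\ge gF_n$. Also $\Pr(F_n\le x)\le x$ when the true mean is $z$, and hence also when it is $m$.

Let $Y_n=n\,d(\hat m_n,z)\mathbf 1\{\hat m_n<z\}$. We claim that
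$$F_n\ge\tfrac14e^{-2Y_n}.\tag{8}$$
The law $\mathrm{Bin}(n,s/n)$ has median $s$ (Kaas and Buhrman, 1980). If $\hat m_n\ge z$, this gives $F_n\ge1/2$. Otherwise, data processing between $\mathrm{Bin}(n,\hat m_n)$ and $\mathrm{Bin}(n,z)$ on the set $[0,S_n]$ gives $Y_n\ge\frac12\log(1/F_n)-\log2$. This proves (8).

(a) On the stated event, $z-\hat m_n\ge\delta/2$ and $Y_n\le Cn(z-\hat m_n)^2$. The likelihood ratio of mean $m$ to mean $z$ is therefore
$$\exp\Big(-n\int_z^m\frac{x-\hat m_n}{x(1-x)}dx\Big)\le e^{-4n\sigma(z-\hat m_n)}\le e^{-n\sigma\delta-c\sqrt{n\sigma^2Y_n}}.$$
Change measure to mean $z$, and split according to $k\le\log(1/F_n)<k+1$. This event has probability at most $e^{-k}$, and on it $Y_n\ge(k-2)_+/2$ by (8). The expectation is thus at most
$$Ce^{-n\sigma\delta}\sum_{k\ge0}e^{-c\sqrt{n\sigma^2(k-2)_+}},$$
which gives (a).

(b) We may assume $h>N\ge1$. For each $k\ge0$ with $2^k\le N$, consider the event that $Y_n>2\log(h/2^k)$ for some $n\in[2^k,2^{k+1})$. For that $n$ we have $\hat m_n<m$ and $d(\hat m_n,m)>2^{-k}\log(h/2^k)$. By Fact 8 the event has probability at most $2^k/h$. The union over $k$ has probability at most $2N/h$ and contributes at most $2N$.

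Outside the union, (8) gives $1/F_n\le64(h/n)^4$ for all $n\le N$. Since $\mathbb E\min\{1/F_n,x\}\le1+\log x$ for $x\ge1$, the remaining contribution is at most
$$C\sum_{1\le n\le N}\big(1+\log(h/n)\big)\le CN\log(e+h/N).\qquad∎$$

### A.2 Proof of Lemma 7

**Evaluation of term (A).** An arm is drawn at most once at each value of its count. Hence
$$\mathbb E[(\mathrm A)]\le K\Big(\delta^{-2}+1+\sum_{n\ge1}2e^{-2n\delta^2}\Big)\le CH\eta^{-2}.$$

**Evaluation of term (B).** A counted pair $(t,j)$ has $\hat\mu_j\le\theta_j\le\tau=\tau_j<\mu_j-\delta$, so $N_j\ge1$. Split the possible counts into blocks
$$J_0=[1,\delta^{-2}],\qquad J_b=(4^{b-1}\delta^{-2},4^b\delta^{-2}]\quad(b\ge1).$$
Fix $b$, and put $\sigma=2^{-b}\delta/3$ and $r_j=r(\mu_j+\sigma)$. Then $3\sigma\le n^{-1/2}$ for $n\in J_b$.

Partition $[\mu_L,\mu_1]$ into intervals of length $\sigma$. Each $r_j$ is at least the number of optimal arms in the interval containing $\mu_j$. Therefore
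$$\sum_{j\le L}\frac1{r_j}\le1+\frac{\mu_1-\mu_L}\sigma\le\frac{C2^b}\eta.\tag{9}$$

Fix $j$, and let $G_t$ be the number of arms $k$ with $\mu_k\le\mu_j+\sigma$ and $\hat\mu_k(t)>\mu_j+2\sigma$. Then
$$w_t(\mu_j+2\sigma)\ge r_j-G_t.$$
We bound the counted rounds with $N_j\in J_b$ in two cases.

*Rounds with $G_t>r_j/2$.* The arms counted by $G_t$ differ from $j$ and have scores above $\tau$, so all of them are drawn. There are thus at most $2D/r_j$ such rounds, where
$$D=\sum_{k\ne j}\sum_{n\ge0}\mathbf 1\{\hat\mu_{k,n}>\mu_k+\sigma\},\qquad \mathbb ED\le K\sigma^{-2}.$$
There are none unless $\hat\mu_{j,n}<\mu_j-\delta$ for some $n\in J_b$. This event is independent of $D$, and by Fact 8 has probability at most $Ce^{-2^b/12}$. The expected number of these rounds is at most
$$C\frac K{r_j}\,4^b\delta^{-2}e^{-2^b/12}.\tag{10}$$

*Rounds with $G_t\le r_j/2$.* We use the waiting-time argument of Agrawal and Goyal (2013). Put $z=\mu_j-\sigma$. Condition on all reward sequences, on the past, and on the current random variables of the other arms. Suppose $N_j=n\in J_b$ and $\tau_j<\mu_j-\delta$.

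A sample $\tilde\theta_j>z$ satisfies $\tilde\theta_j+n^{-1/2}>\mu_j+2\sigma$. It is kept with probability at least $r_j/(4K)$, and then $j$ is drawn. Arm $j$ is drawn at most once at count $n$. Given the reward sequences, the expected number of counted rounds of this kind at count $n$ is therefore at most
$$\frac{4K}{r_j}\cdot\frac{\mathbf 1\{\hat\mu_{j,n}<\mu_j-\delta\}}{p_n(z)}.\tag{11}$$

For $b\ge1$, we have $n\sigma^2\ge1/36$ and $n\sigma\delta\ge2^b/12$. Lemma 12(a) bounds the expected sum of (11) over $J_b$ by (10).

For $b=0$, split at $N=\delta^{-2}/\ell$. By Lemma 12(a), the counts above $N$ contribute at most
$$C\frac K{r_j}\sum_{N<n\le\delta^{-2}}\frac1{n\delta^2}\le C\frac K{r_j}\delta^{-2}\log(e\ell).$$
For counts at most $N$, we also use that there are only $T$ rounds. Apply Lemma 12(b) with $h=Tr_j/(4K)$. Since $h/N\le\ell e^\ell$, the contribution is at most $C(K/r_j)\delta^{-2}$.

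Summing over $j$ by (9), and then over $b$, gives
$$\mathbb E[(\mathrm B)]\le CK\eta^{-1}\delta^{-2}\log(e\ell)=CH\eta^{-3}\log(e\ell).$$
Applying Lemma 12(a) to all of $J_0$ instead gives a bound independent of $T$.

**Evaluation of term (C).** Define the nonincreasing function
$$V_t(y)=\#\{j\le L:\mu_j>y+2\delta,\ \hat\mu_j(t)<\mu_j-\delta\}.$$
Then
$$w_t(y+\delta)\le1+\#\{j\le L:\hat\mu_j(t)\le y+\delta\}\le\bar w(y)+V_t(y).$$

Let $i$ be accurate, so that $N_i^{-1/2}\le\delta$, and let $y>\hat\mu_i$. Given $\tilde\theta_i=y$, a spurious draw requires $U_i$ to lie in an interval of length at most $V_t(y)/(2K)$. It also requires the independent event $\tau_i\le y$.

The sample of $i$ is discarded with probability at least $1/2$, independently of $\tau_i$. Hence $\Pr_t(\tau_i\le y)\le2\Pr_t(\tau\le y)$. The probability of a spurious draw of $i$ is thus at most
$$\sup_y\frac{V_t(y)\Pr_t(\tau\le y)}K\le\frac{\mathbb E_t[V_t(\tau)]}K .$$
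Each arm counted in $V_t(\tau)$ contributes to $(\mathrm A)$ if it is drawn, and to $(\mathrm B)$ otherwise. Summing over $i$ and $t$ proves the bound.

**Evaluation of term (D).** Let $i>L$ and $d_{ij}=d(\mu_i+\delta,\mu_j-2\delta)$ for $j\le L$. Then $d_{ij}\ge\Delta^2/2\ge2\delta^2$. Choose $C_0$ so that $(1+C_0\eta)d_{ij}\ge d(\mu_i,\mu_j)$.

For $y\ge\mu_L-\delta$ we have $\bar w(y)\le2r(y+2\delta)$. By Fact 9, an accurate arm $i$ is therefore $(\mu_L-\delta)$-flagged with probability at most
$$\frac1K\sum_{j\le L}\Pr\nolimits_t(\tilde\theta_i\ge\mu_j-2\delta)\le\frac1K\sum_{j\le L}e^{-N_id_{ij}}.$$

Suppose $N_i=\bar n_i(x)+a$ with $a\ge0$. By the definition of $n_i(x)$, the summand for $j=L+1-s$ is at most $\min\{1,H/(sx)\}\,e^{-2\delta^2a}/\ell(x)$. Also
$$\sum_{s\le L}\min\Big\{1,\frac H{sx}\Big\}\le\int_0^L\min\Big\{1,\frac H{sx}\Big\}ds\le\frac Hx\ell(x).$$
Consequently
$$\Pr\nolimits_t\big(i\text{ is }(\mu_L-\delta)\text{-flagged}\big)\le\frac H{Kx}e^{-2\delta^2a}.\tag{12}$$

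Take $x=T$. There are at most $\bar n_i(T)+1$ draws with $N_i<\bar n_i(T)$. By (12), the later rounds contribute at most $H/K=\Delta^{-2}$ in expectation.

**Evaluation of term (E).** Put $s=r(y)\ge1$. Call an arm *low* if its mean is at most $y$. In this part, "flagged" means $(y+2\delta)$-flagged. Define the *age* of a low arm $k$ by
$$a_k=\begin{cases}N_k-\bar n_k(H/s),&k>L,\\ N_k,&k\le L.\end{cases}$$

By (12), a suboptimal arm of nonnegative age is flagged with probability at most $(s/K)e^{-2\delta^2a_k}$. By Fact 9, each of the $s$ low optimal arms is flagged with probability at most $e^{-2\delta^2a_k}$. So for $a\ge0$, the expected number of flagged low arms of age at least $a$ is at most $2se^{-2\delta^2a}$.

Let $\mathcal E_k$ be the event that at least $s$ low arms other than $k$, each of age at least $a_k$, are flagged. Markov's inequality gives
$$\Pr\nolimits_t(\mathcal E_k)\le\min\{1,2e^{-2\delta^2a_k}\}.$$
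List the arms counted in $X_y(t)$ by decreasing age. Every arm $k$ after the first $s$ satisfies $\mathcal E_k$. Hence
$$(X_y(t)-s)_+\le\sum_{k\text{ low}}\mathbf 1\{k\in I(t),\ \mathcal E_k\}.$$

Condition on the past and on $(\tilde\theta_k,U_k)$. Both $w_t$ and $\bar w$ are nondecreasing. Thus, in the independent variables $(\tilde\theta_l,-U_l)_{l\ne k}$, the event $\mathcal E_k$ is increasing and the event $\{k\in I(t)\}$ is decreasing. Moreover, $\mathcal E_k$ does not depend on $(\tilde\theta_k,U_k)$. Fact 10 yields
$$\Pr\nolimits_t(k\in I(t),\ \mathcal E_k)\le\Pr\nolimits_t(k\in I(t))\min\{1,2e^{-2\delta^2a_k}\}.$$

Each draw increases the age by one. After summing over $t$ and taking expectations, a suboptimal arm contributes at most $\bar n_k(H/s)+C\delta^{-2}$. A low optimal arm contributes at most $C\delta^{-2}$. This completes the proof of Lemma 7. ∎

### A.3 Proof of inequality (5)

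In this subsection, $O(\cdot)$ may depend on the instance. Fix $\eta\le1/6$ so small that no mean lies in $(\mu_L,\mu_L+3\delta]$. Then $M(\mu_L)=M(\mu_L+3\delta)$. By (7) and Lemma 7, the integral in (1) has expectation $O(1)$. It remains to bound the draws of each $i>L$.

Call round $t$ *irregular* if at least one of the following holds:

- it contributes to $(\mathrm B)$;
- some arm has $N_k\ge\sqrt t$ and $\hat\mu_k<\mu_k-t^{-1/8}$;
- some arm has $N_k\ge t^{1/8}$ and $\theta_k>\mu_k+2\delta$.

The last two events have summable probabilities by Facts 8 and 9. With Lemma 7, the total number $W$ of irregular rounds over an infinite horizon has finite mean.

If a regular round draws $i>L$, then $\theta_i\ge\tau\ge\mu_L-\delta>\mu_i+2\delta$, so $N_i<t^{1/8}$. Hence at most $W+K(t^{1/8}+1)$ of the first $t$ rounds draw a suboptimal arm. For some constant $t_0$, all optimal arms therefore have $N_j\ge\sqrt t$ when $t\ge t_0+2W$. Outside at most $t_0+3W$ rounds, a draw of an accurate arm $i>L$ at count $n$ thus requires
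$$\tilde\theta_i\ge\mu_L-t^{-1/8}>\mu_L-1/n .$$

Let $Z_n$ be the log-likelihood ratio of mean $\mu_i$ to mean $\mu_L$ for the first $n$ rewards of arm $i$. Then $Z_n\le n\,d(\hat\mu_{i,n},\mu_L)$. By Fact 9, an accurate arm has $\tilde\theta_i>\mu_L-1/n$ with conditional probability $O(e^{-Z_n})$. Rounds with $Z_n>\log T$ therefore contribute $O(1)$, as do inaccurate draws. So
$$\mathbb E[N_i(T+1)]\le\mathbb E\,\#\{n:Z_n\le\log T\}+O(1).$$

The walk $Z_n$ has bounded increments and drift $d(\mu_i,\mu_L)>0$. By Wald's identity, it first exceeds $\log T$ after $\log T/d(\mu_i,\mu_L)+O(1)$ steps on average. By the strong Markov property and Hoeffding's inequality, it then spends $O(1)$ expected steps at or below that level. Substitution in (1) proves (5). ∎

### A.4 Proof of Theorem 2

Apply a uniformly random relabeling before running the algorithm. This preserves the hypothesis and replaces the regret by its average over relabelings. Arms with equal means now have equal expected counts. Symmetry among optimal arms was used in a related way by Garivier et al. (2019).

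Let $\delta=\eta\Delta$. Define $\mu^\circ_k=\mu_k$ for $k\ge L$, and
$$\mu_j^\circ=\mu_L+\delta\Big(1+\Big\lfloor\frac{\mu_j-\mu_L}\delta\Big\rfloor\Big)\qquad(j<L).$$
Then $0\le\mu_j^\circ-\mu_j\le\delta$, and the rounded means take at most $2/(g\eta)$ values. Write $\mathbb E^\circ$ for expectation under $\mu^\circ$. We claim that, for $i>L$ and integers $1\le t\le T$,
$$\mathbb E^\circ[N_i(t+1)]\ge n_i(t)-C\Delta^{-2}\big(\eta\ell+\log(\Gamma/\eta)\big).\tag{13}$$

We may assume $\mathbb E^\circ[N_i(t+1)]<n_i(t)$. Let $s$ attain the maximum defining $n_i(t)$, and put $\lambda=\log(st/H)$. Then $0<\lambda\le\min\{\ell,\log(\Delta^2t)\}$.

Let $z$ be the most frequent rounded mean among arms $L+1-s,\dots,L-1$. If $s=1$, take $z=\mu_L+\delta$. In both cases,
$$\mu_L+\delta\le z\le\mu_{L+1-s}+\delta.$$
Form $\mu'$ from $\mu^\circ$ by raising the mean of arm $i$ to $z$. Its optimal set is $\{1,\dots,L-1,i\}$, and $\mu'\in\mathcal N_\eta$. At least $g\eta s/2$ of its optimal arms, including $i$, have mean $z$.

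Put $Z=1-N_i(t+1)/t$. Under $\mu'$, each omission of an optimal arm costs at least $\delta$. By symmetry,
$$\delta\cdot\frac{g\eta s}2\cdot t\,\mathbb E'Z\le\frac{\Gamma K}\Delta,\qquad\text{so}\qquad\log\frac1{\mathbb E'Z}\ge\lambda-\log\frac{2\Gamma}{g\eta^2}.$$
Also,
$$\lambda(1-\mathbb E^\circ Z)\le\frac{\lambda\,n_i(t)}t\le\frac{\lambda^2}{2\Delta^2t}\le\lambda^2e^{-\lambda}\le1 .$$
Fact 11 now gives
$$\mathbb E^\circ[N_i(t+1)]\,d(\mu_i,z)\ge\mathbb E^\circ Z\,\log\frac1{\mathbb E'Z}-\log2\ge\lambda-C\log(\Gamma/\eta).$$
Since $2\Delta^2\le d(\mu_i,z)\le(1+C\eta)\,d(\mu_i,\mu_{L+1-s})$, this proves (13).

The regret under $\mu^\circ$ is at least the expression in (1) formed with $\mu$, because only the means of arms $j<L$ were raised. Bound its first term by (13) with $t=T$.

For the integral, fix $y\ge\mu_L$ and take $t=\min\{T,\lceil H/r(y)\rceil\}$. In the first $t$ rounds, optimal arms with $\mu_j\le y$ are omitted at most $r(y)t\le2H$ times in total. Hence
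$$M(y)\ge\sum_{i>L}N_i(t+1)-2H.$$
Apply (13), use that $n_i$ is nondecreasing, and integrate over $[\mu_L,\mu_1]$, which has length at most $\Delta/g$. This gives the stated bound for the average over relabelings of $\mu^\circ$, and hence for one of them. ∎

### A.5 Proofs of Propositions 1 and 3

*Proof of Proposition 1.* For the lower bound, take $s=L$ in $n_i(T)$ and use $d(\mu_i,\mu_1)\le C\Delta^2$.

For the upper bound, let $t_0=T$ and $t_s=\min\{T,H/s\}$. Then $n_i(t_L)=0$, and summation by parts in (3) gives
$$R^*=\sum_{i>L}\sum_{s=1}^L(\mu_{L+1-s}-\mu_i)\big(n_i(t_{s-1})-n_i(t_s)\big).\tag{14}$$
For $x\le t_{s-1}$, the terms with index below $s$ in the maximum defining $n_i(x)$ vanish. Thus
$$0\le n_i(t_{s-1})-n_i(t_s)\le\frac{\log(t_{s-1}/t_s)}{d(\mu_i,\mu_{L+1-s})}.$$
By convexity of $d(\mu_i,\cdot)$, the ratio $(y-\mu_i)/d(\mu_i,y)$ is nonincreasing in $y>\mu_i$. Therefore $R^*\le\kappa\log(t_0/t_L)=\kappa\log_+(LT/H)$.

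Finally, suppose $\|\mu'-\mu\|_\infty\le\eta\Delta$. The sorted means move by at most $\eta\Delta$, so $\mu'\in\mathcal M_{g/2}$. The divergences and $H$ change by factors $1+O(\eta)$, so each $n_i(t_s)$ changes by at most $C\eta\ell/\Delta^2$. In (3), these quantities have nonnegative weights with total at most $\Delta/g$ for each $i$. In (14), each difference of means changes by at most $2\eta\Delta$, and the increments sum to $n_i(T)\le C\ell/\Delta^2$. Changing first the $n_i(t_s)$ and then the differences of means proves the last claim. ∎

*Proof of Proposition 3.* MP-TS uses the scores $\theta_i=\tilde\theta_i$. Fix a small $\epsilon>0$ and put $z=v+\epsilon$.

Each arm is drawn with a score above $z$ only $O(\log T)$ times in expectation. Indeed, draws with empirical mean above $v+\epsilon/2$ contribute $O(1)$ by Fact 8. In the other rounds, once the count exceeds $2\epsilon^{-2}\log T$, such a score has probability at most $1/T$ by Fact 9.

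A round with $\tau>z$ contains $L$ such draws. The expected number of these rounds is therefore $O(K\log T/L)=o(T)$. With probability tending to one, at least $T/2$ rounds have $\tau\le z$.

Fix $i>L$ and let $n^*=(1-\epsilon)\log T/d(u,z)$. Let $W_i$ count the rounds with $\tau_i\le z$ and $N_i\le n^*$. In such a round at count $n$, arm $i$ is drawn with probability at least $p_n(z)$. Fact 9 and the standard bound $\Pr(\mathrm{Bin}(n,z)=s)\ge e^{-nd(s/n,z)}/(n+1)$ give
$$\mathbb E[W_i\mid\text{reward sequences}]\le\sum_{n\le n^*}\frac1{p_n(z)}\le\sum_{n\le n^*}\frac{n+1}{1-z}\,e^{nd(\hat\mu_{i,n},z)}.$$
By the strong law of large numbers, the last sum is $T^{1-\epsilon+o(1)}$. Hence $\Pr(W_i\ge T/2)\to0$.

If $N_i(T+1)\le n^*$, every round with $\tau\le z$ is counted in $W_i$. Thus $\Pr(N_i(T+1)>n^*)\to1$, uniformly in $i$ by symmetry. Substituting in (1) and letting $\epsilon\downarrow0$ completes the proof. ∎
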